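\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Rn}{\mathbb R^n}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\cF}{\check F}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Optimal Nesterov acceleration for every radial Bregman kernel}
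\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study convex composite problems whose smooth part is $L$-smooth relative to a radial Legendre kernel $h=\phi(\norm{\cdot})$. We prove that $N$ first-order oracle calls suffice for accuracy $O(LD/N^2)$, where $D$ bounds the Bregman distance between a solution and the starting point. The constant is absolute: it depends neither on the kernel nor on the dimension. No strong convexity, Lipschitz gradient or triangle scaling property is required. Accelerated bounds for relatively strongly convex and for nonconvex problems follow. In contrast, for general strongly convex kernels with Lipschitz gradient and condition number $\kappa$, we show that the optimal accuracy is of order $\kappa LD/N^2$ once $N\geq\kappa\log\kappa$. Rotational symmetry therefore removes the whole cost of the kernel's conditioning.
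\end{abstract}

\section{Introduction}
Consider the composite problem
\begin{equation}\label{problem}
\min_{x\in\dom h}F(x)=f(x)+g(x),
\end{equation}
where $f$ is proper, lower semicontinuous (lsc) and convex, and $g$ is convex and $L$-smooth relative to a kernel $h$, meaning that $Lh-g$ is convex. Suppose that a solution $x^*$ satisfies $D_h(x^*,x_0)\leq D$. The Bregman proximal gradient method reaches accuracy $O(LD/N)$ in $N$ steps~\cite{BBT,LFN}. For the Euclidean kernel, Nesterov's momentum improves this to $O(LD/N^2)$~\cite{Nes,BT}. Whether the same is possible for other kernels was asked in~\cite[Section 6]{BBT} and~\cite[Section 3.4]{LFN}. In general it is not. Dragomir, Taylor, d'Aspremont and Bolte~\cite{DTAB} proved that the rate $1/N$ is optimal for Bregman first-order methods, and Aguirre and Ostrovskii~\cite{AO} ruled out acceleration for the entropy kernel.

Our starting point is the work of Wang and Wang~\cite{WW}. Prompted by a question of Malitsky and Tam~\cite{MT}, they proved convergence of a Bregman inertial forward-reflected-backward method (BiFRB) that admits Nesterov's coefficients. Their kernels are strongly convex with Lipschitz gradient, and their subproblem formulae are derived for
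\begin{equation}\label{WWkernel}
h(x)=\alpha\sqrt{1+\norm{x}^2}+\frac{\beta}{2}\norm{x}^2.
\end{equation}
They obtain no accelerated rate, and they close by asking whether the Lipschitz assumptions can be relaxed and whether an optimal accelerating scheme exists. The first question was taken up in~\cite{WTOW}, where the analysis under relative smoothness alone calls for nonpositive inertia.

The formulae in~\cite{WW} rest on the fact that~\eqref{WWkernel} is radial, so that $\nabla h(x)$ is a multiple of $x$. The same holds for the quartic and polynomial kernels of~\cite{BSTV,LFN}, for exponentials of $\norm{x}^2$, and for the usual barriers of a ball. \emph{We prove that this symmetry alone restores Nesterov's rate.} To be precise, there is an absolute constant $C$ such that, for every radial Legendre kernel and every $\varepsilon\in(0,LD]$, a deterministic method solves~\eqref{problem} to accuracy $\varepsilon$ with at most
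\begin{equation}\label{main bound}
C\sqrt{LD/\varepsilon}
\end{equation}
evaluations of $(g,\nabla g)$; see Theorem~\ref{thm: main}. The Hessian of $h$ may vanish, blow up or fail to exist.

Earlier accelerated bounds involve further information on the kernel or on the trajectory. Auslender and Teboulle~\cite{AT} need strong convexity of $h$ and Lipschitz continuity of $\nabla g$. Hanzely, Richt\'arik and Xiao~\cite{HRX} use a triangle scaling exponent or gain, and the recent methods of~\cite{Sci,YTT} rely on quantities and conditions attached to the dual geometry. To our knowledge, none of these bounds is uniform over radial kernels, or even over the family~\eqref{WWkernel}; see Remark~\ref{rem: comparison}. Also related are the accelerated linear-oracle methods for strongly convex sets~\cite{GL,T4}, since the support function of such a set is smooth relative to the limiting kernel $\norm{\cdot}$.

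Besides~\eqref{main bound}, our \emph{contributions} are the following. We obtain the complexity $O(\sqrt{L/\mu}\log(1/\varepsilon))$ under relative strong convexity, and an accelerated stationarity bound for nonconvex $g$ (Corollaries~\ref{cor: strong} and~\ref{cor: nonconvex}). We also determine what happens without symmetry: for kernels in the class of~\cite{WW} with condition number $\kappa$, the optimal accuracy is of order $\kappa LD/N^2$ when $N\geq\kappa\log\kappa$ (Theorem~\ref{thm: lower}). For convex problems, these results settle the question of optimal acceleration in the sense of oracle complexity. They concern a new method, not the BiFRB iteration. That method computes centroids of Gaussian measures and has a large constant. A variant that solves only convex subproblems loses one logarithmic factor.

Section~\ref{sec: prelim} collects the tools we need. Section~\ref{sec: cap} presents the method on a thin cap of a ball, and Section~\ref{sec: localization} reduces the general problem to caps. The convergence rates are stated in Section~\ref{sec: rates}, and the lower bound is proved in Section~\ref{sec: lower}. Section~\ref{sec: conclusions} lists open problems.

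\section{Notation and preliminaries}\label{sec: prelim}
We work in $\Rn$ with the Euclidean norm. The Bregman distance of a convex function $h$ that is differentiable at $y$ is $D_h(u,y)=h(u)-h(y)-\ip{\nabla h(y)}{u-y}$. The linearization of $g$ at $y$ is $g_y(u)=g(y)+\ip{\nabla g(y)}{u-y}$. All constants hidden in $O(\cdot)$ are absolute.

The standard Gaussian measure is denoted by $\gamma_n$. If $\pi$ is a Gaussian measure and $\pi(P)>0$, then $\pi_P$ is $\pi$ conditioned on $P$, and its mean is called the $\pi$-centroid of $P$.

\begin{fact}\label{fact: Gauss}
Let $\pi$ be a Gaussian measure on $\Rn$ with covariance $\Sigma\succ0$, and let $P$ be a convex set with $\pi(P)>0$.

(i) \emph{(Gr\"unbaum's inequality~\cite[Lemma 5.12]{LV})} Every closed half-space containing the $\pi$-centroid of $P$ has $\pi_P$-measure at least $1/e$.

(ii) \emph{(Brascamp--Lieb~\cite{BL})} The covariance of $\pi_P$ is at most $\Sigma$.

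(iii) \emph{(\v Sid\'ak~\cite{Sid})} If $\pi$ is centered and $S_i=\{\xi:|\ip{p_i}{\xi}|\leq c_i\}$ for $1\le i\le l$, then $\pi(\bigcap_iS_i)\geq\prod_i\pi(S_i)$.
\end{fact}

The next lemma says that an intersection of slabs is not too small when each normal is well approximated by the preceding ones. The determinant computation in its proof is standard in online learning; see, e.g.,~\cite{CCG}.

\begin{lemma}\label{lem: slabs}
Let $p_1,\ldots,p_l\in\Rn$ satisfy $p_i=r_i+\sum_{j<i}\alpha_{ij}p_j$, and set $\chi_i=\norm{r_i}^2+\sum_{j<i}\alpha_{ij}^2$. Let $E=\{\xi:|\ip{p_i}{\xi}|\leq2\text{ for all }i\}$. Then for every $b\in\Rn$,
\[
-\log\gamma_n(b+E)\leq\frac{\norm{b}^2}{2}+\frac{l}{20}+\frac12\sum_{i=1}^l\log(1+\chi_i).
\]
\end{lemma}
\begin{proof}
Since $E=-E$, we have $\gamma_n(b+E)=e^{-\norm{b}^2/2}\int_E\cosh\ip{b}{\xi}\,d\gamma_n\geq e^{-\norm{b}^2/2}\gamma_n(E)$.

Put $A_i=\Id+\sum_{j\leq i}p_jp_j^T$, and let $\nu$ be the centered Gaussian measure with covariance $A_l^{-1}$. Its density with respect to $\gamma_n$ is at most $\sqrt{\det A_l}$. Under $\nu$, each $\ip{p_i}{\xi}$ has variance at most one, so Fact~\ref{fact: Gauss}(iii) gives $\nu(E)\geq0.954^l\geq e^{-l/20}$. Hence $\gamma_n(E)\geq e^{-l/20}/\sqrt{\det A_l}$.

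By the Cauchy--Schwarz inequality, $\ip{p_i}{x}^2\leq\chi_i\ip{x}{A_{i-1}x}$ for all $x$. Therefore $\det A_i/\det A_{i-1}=1+\ip{p_i}{A_{i-1}^{-1}p_i}\leq1+\chi_i$.
\end{proof}

\section{The method on a cap and its convergence}\label{sec: cap}
\subsection{Setting}
Unless stated otherwise, the following holds in Sections~\ref{sec: cap}--\ref{sec: rates}.

\begin{assumption}\label{standing}
(i) $h=\phi(\norm{\cdot})$, where $\phi:[0,\infty)\to[0,\infty]$ is lsc and convex with $r_h=\sup\dom\phi\in(0,\infty]$. On $[0,r_h)$ the function $\phi$ is strictly convex and continuously differentiable, with $\phi(0)=\phi'(0)=0$. If $r_h<\infty$, then $\phi'(r)\to\infty$ as $r\uparrow r_h$. We write $\Omega=\{x:\norm{x}<r_h\}$.

(ii) $f:\Rn\to(-\infty,\infty]$ is proper, lsc and convex.

(iii) $g:\dom h\to\R$ is differentiable on $\Omega$ and, for some $L>0$,
\begin{equation}\label{relative}
(\forall u\in\dom h)(\forall y\in\Omega)\quad 0\leq g(u)-g_y(u)\leq LD_h(u,y).
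\end{equation}
\end{assumption}

Up to an additive constant, (i) describes all Legendre functions that are invariant under orthogonal maps. An affine change of variables covers other centers and ellipsoidal norms.

A method knows $f$, $h$ and $L$. A \emph{call} at $y\in\Omega$ returns $g(y)$ and $\nabla g(y)$, and only calls are counted. The calls made so far define the \emph{model}
\[
\cF=f+\max\{g_y: y\text{ has been called}\}.
\]
It is lsc and convex, satisfies $\cF\leq F$ on $\dom h$, and can only increase as calls are added. For a compact convex set $K\subseteq\dom h$ that meets $\dom f$, define
\[
\gap_K(x)=F(x)-\min_K\cF\ \geq\ F(x)-\inf_KF.
\]

\begin{defn}
A \emph{$(C,\Lambda)$-solver} for $K$ is a procedure that, given $\delta\in(0,\Lambda]$, makes at most $C\sqrt{\Lambda/\delta}$ calls and returns a point $x\in K\cap\Omega$ with $\gap_K(x)\leq\delta$, together with $F(x)$.
\end{defn}

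\begin{defn}\label{def: cap}
Let $K\subseteq\dom f$ be nonempty, compact and convex. Let $c$ be its point of least norm and let $a=\norm{c}$. We call $K$ a \emph{$\Lambda$-cap} of width $\rho$ if $0<\rho\leq a$, $a^2+2\rho^2<r_h^2$,
\[
\norm{u}^2\leq a^2+\rho^2\ \text{ on }K,\qquad\text{and}\qquad L\phi'(r)\leq\frac{\Lambda r}{\rho^2}\ \text{ for }\ \frac a2\leq r\leq\sqrt{a^2+2\rho^2}.
\]
\end{defn}

This definition restricts only the first derivative of $\phi$. The curvature of $g$ on a cap can be arbitrarily large.

\subsection{The inertial centroid method}
For the rest of this section, $K$ is a $\Lambda$-cap of width $\rho$. Replacing each function $q\in\{f,g,h\}$ by $q(\rho\,\cdot)/\Lambda$ and $K$ by $K/\rho$, we assume that $\rho=\Lambda=1\leq a$. On the shell
\[
Y=\big\{y: a/2\leq\norm{y}\leq\sqrt{a^2+2}\big\},\qquad K\subseteq Y\subseteq\Omega,
\]
we then have $L\nabla h(y)=\omega(y)y$ with $\omega(y)\in[0,1]$. Since $c$ is the projection of $0$ onto $K$,
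\begin{equation}\label{cap geometry}
(\forall u\in K)\quad\ip{c}{u-c}\geq0,\qquad\norm{u-c}^2+2\ip{c}{u-c}\leq1.
\end{equation}
For $y\in Y$, define a Bregman proximal gradient step and its residual by
\begin{align*}
Ty&=\argmin_{u\in K}\Big\{f(u)+g_y(u)+LD_h(u,y)+\frac12\norm{u-y}^2\Big\},\\
w(y)&=L\nabla h(y)-L\nabla h(Ty)+y-Ty.
\end{align*}

\begin{lemma}\label{lem: step}
After a call at $y\in Y$, the following hold:

(i) $(\forall u\in K)$ $\cF(u)\geq F(Ty)+\norm{y-Ty}^2+\ip{w(y)}{u-y}$.

(ii) $w(y)=\beta y+v$, where $|\beta|\leq1$ and $\norm{v}\leq2\norm{y-Ty}$.

(iii) If $y=c$, then $\gap_K(Tc)\leq1$.
\end{lemma}
\begin{proof}
Write $x=Ty$ and $w=w(y)$.

(i) Optimality of $x$ and~\eqref{relative} give
\[
\cF(u)\geq f(x)+g_y(x)+\ip{w}{u-x}\geq F(x)-LD_h(x,y)+\ip{w}{y-x}+\ip{w}{u-y}.
\]
Moreover, $\ip{w}{y-x}=LD_h(x,y)+LD_h(y,x)+\norm{y-x}^2$.

(ii) Take $\beta=\omega(y)-\omega(x)$ and $v=(1+\omega(x))(y-x)$.

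(iii) For $u\in K$, we have $F(Tc)\leq\cF(u)+LD_h(u,c)+\norm{u-c}^2/2$. By~\eqref{cap geometry}, $\norm{u-c}\le1$ and $LD_h(u,c)\leq L\phi(\norm{u})-L\phi(a)\leq(\norm{u}^2-a^2)/2\leq1/2$.
\end{proof}

Part (ii) is the key consequence of symmetry. The residual behaves as in the Euclidean case, except for an uncontrolled multiple of the query point. We shall see that inertial query points follow so regular a path that these extra components cost only a constant factor.

Let $M$ be the symmetric matrix with $Mc=c/a$ that acts as the identity on $c^\perp$. Then $\norm{M^{-1}v}^2\leq\norm{v}^2+\ip{c}{v}^2$, and~\eqref{cap geometry} yields
\begin{equation}\label{M}
\norm{M}\leq1,\qquad\norm{Mc}=1,\qquad(\forall u\in K)\ \ \norm{M^{-1}(u-c)}\leq1.
\end{equation}

\begin{algorithm}[inertial centroid method]\label{alg}~

1. Initialization: Take $\tau\in(0,1]$ and $x\in K$ with known value $F(x)$ and $\gap_K(x)\leq\tau^2$. Set $P=\Rn$ and $\sigma=\sqrt\tau/48$. Let $\pi$ be the law of $c+\sigma M\xi$, where $\xi\sim\gamma_n$.

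2. While $\gap_K(x)>\tau^2/2$, let $z$ be the $\pi$-centroid of $P$, put
\[
y=(1-\tau)x+\tau z,
\]
make calls at $y$ and $Ty$ if $y\in Y$, and take one of the following steps.
\begin{itemize}
\item[-] \emph{Descent step.} If $y\in Y$ and $F(Ty)\leq F(x)-\tau^3/4-\norm{y-Ty}^2/2$, replace $x$ by $Ty$.
\item[-] \emph{Cutting step.} Otherwise, replace $P$ by $\{u\in P:\ip{w}{u-z}\leq0\}$, where $w=w(y)$ if $y\in Y$, $w=y$ if $\norm{y}^2>a^2+2$, and $w=-c$ if $\norm{y}<a/2$.
\end{itemize}
\end{algorithm}

The formula for $y$ is Nesterov's coupling in the form used in~\cite{AT}. The update of $z$ is a Gaussian version of the center of gravity method~\cite{Lev,New}; a similar choice of center appears in Bayes point machines~\cite{HGC}. The algorithm is deterministic.

\subsection{Convergence on a cap}
\begin{theorem}\label{thm: cap}
Algorithm~\ref{alg} stops after at most $4649/\tau$ steps. Consequently, there is an absolute constant $C_1$ such that every $\Lambda$-cap has a $(C_1,\Lambda)$-solver.
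\end{theorem}
\begin{proof}
Consider a moment at which $J$ descent steps and $m$ cutting steps have been made and the loop condition still holds. Let $x^0,\ldots,x^J$ be the successive values of $x$, and let $z^0=c,z^1,\ldots,z^m$ be the successive centroids. Let $\cF$ and $P$ be the current model and polyhedron, and let $u$ minimize $\cF$ over $K$. Since $F(x^j)$ decreases with $j$,
\begin{equation}\label{target}
\cF(u)\leq F(x^j)-\tau^2/2\qquad(0\leq j\leq J).
\end{equation}

\emph{Step 1: descent steps.} The total decrease of $F$ is at most $\tau^2$. Writing $n_j=Ty-y$ for the $j$th descent step, we get
\begin{equation}\label{descent}
J\leq4/\tau,\qquad\sum_{j=1}^J\norm{n_j}^2\leq2\tau^2.
\end{equation}

\emph{Step 2: every cut keeps $u$ with a margin.} Consider a cutting step with data $x,y,z,w$. Let $v$ be as in Lemma~\ref{lem: step}(ii) if $y\in Y$, and let $v=0$ otherwise. We claim that
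\begin{equation}\label{margin}
\ip{w}{z-u}\geq\frac{\tau^2}{8}+\frac{\sqrt\tau}{4}\norm{v}.
\end{equation}
Put $u'=(1-\tau)x+\tau u\in K$, so that $y-u'=\tau(z-u)$. By~\eqref{target} and convexity, $\cF(u')\leq F(x)-\tau^3/2$. If $y\in Y$, then Lemma~\ref{lem: step}(i) and the failure of the descent test give
\[
\ip{w}{y-u'}\geq F(Ty)+\norm{y-Ty}^2-\cF(u')\geq\frac{\tau^3}{4}+\frac12\norm{y-Ty}^2\geq\frac{\tau^3}{4}+\frac{\norm{v}^2}{8}.
\]
Divide by $\tau$ and use $\tau^2/8+\norm{v}^2/(8\tau)\geq\sqrt\tau\norm{v}/4$ to obtain~\eqref{margin}. If $\norm{y}^2>a^2+2$, then $\ip{y}{y-u'}\geq(\norm{y}^2-\norm{u'}^2)/2\geq1/2$. If $\norm{y}<a/2$, then $\ip{-c}{y-u'}\geq a^2/2\geq1/2$. So~\eqref{margin} holds in these cases too.

In particular $w\neq0$. By Fact~\ref{fact: Gauss}(i), each cut retains a fraction between $1/e$ and $1-1/e$ of the measure. Conditioning on an event of probability at least $1/e$ moves the mean of a real random variable by at most $\sqrt e$ standard deviations. Together with Fact~\ref{fact: Gauss}(ii), this gives
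\begin{equation}\label{upper}
-\log\pi(P)\geq0.45\,m,\qquad\norm{z^k-z^{k-1}}\leq2\sigma\quad(1\leq k\leq m).
\end{equation}

\emph{Step 3: a set that survives all cuts.} Put $\theta=\tau^{-3/2}$ and form the following ordered list of vectors:
\begin{itemize}
\item[(a)] $\theta Mc$ and $\theta M(x^0-c)$;
\item[(b)] $Mv/(6\norm{v})$ for each cutting step with $v\neq0$;
\item[(c)] $q_k=\theta\tau M(z^k-c)$ for $k=1,\ldots,m$;
\item[(d)] $\theta M(x^j-c)$ for $j=1,\ldots,J$.
\end{itemize}
Let $E$ be the associated set from Lemma~\ref{lem: slabs}. Take $\xi\in E$ and put $\zeta=\sigma M\xi$. Each of $|\ip{c}{\zeta}|$, $|\ip{x^j-c}{\zeta}|$ and $\tau|\ip{z^k-c}{\zeta}|$ is at most $2\sigma/\theta=\tau^2/24$. Since $y=c+(1-\tau)(x-c)+\tau(z-c)$, at every cutting step we have
\[
|\ip{y}{\zeta}|\leq\frac{\tau^2}{8},\qquad|\ip{v}{\zeta}|\leq12\sigma\norm{v}=\frac{\sqrt\tau}{4}\norm{v}.
\]
Each cut has $w=-c$ or $w=\beta y+v$ with $|\beta|\leq1$. Thus~\eqref{margin} gives $\ip{w}{u+\zeta-z}\leq0$, and so $u+\sigma ME\subseteq P$. By~\eqref{M},
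\begin{equation}\label{lower}
\pi(P)\geq\gamma_n(b+E),\qquad b=\frac{M^{-1}(u-c)}{\sigma},\qquad\frac{\norm{b}^2}{2}\leq\frac{1152}{\tau}.
\end{equation}

\emph{Step 4: the measure of this set.} We bound the numbers $\chi_i$ in Lemma~\ref{lem: slabs}. For (a) and (b) we take all coefficients $\alpha_{ij}$ equal to zero, which gives $\chi\leq\tau^{-3}$ and $\chi\leq1/36$, respectively.

For (c), put $q_k=0$ when $k\leq0$. By~\eqref{upper}, $\norm{q_k-q_{k-1}}\leq2\theta\tau\sigma=1/24$. So $q_k$ differs from the average of $q_{k-1},\ldots,q_{k-10}$ by at most $5.5/24$, and $\chi\leq1/10+(5.5/24)^2<0.16$.

For (d), if the $j$th descent step used the centroid $z^k$, then
\[
\theta M(x^j-c)=(1-\tau)\,\theta M(x^{j-1}-c)+q_k+\theta Mn_j.
\]
Hence $\chi\leq2+\tau^{-3}\norm{n_j}^2$, and by~\eqref{descent} these numbers sum to at most $10/\tau$.

The list has at most $2m+J+2$ entries, and $\log(1+\tau^{-3})\leq3/\tau$. Combining~\eqref{upper}, \eqref{lower} and Lemma~\ref{lem: slabs},
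\[
0.45\,m\leq\frac{1152}{\tau}+\frac{2m+J+2}{20}+\frac3\tau+\frac m2\Big(\frac1{36}+0.16\Big)+\frac5\tau\leq0.2\,m+\frac{1161}{\tau}.
\]
Therefore $m+J\leq4648/\tau$ as long as the loop condition holds, which proves the first claim.

For the second claim, start from $Tc$ and run Algorithm~\ref{alg} with $\tau^2=1,1/2,1/4,\ldots$ as long as $\tau^2>\delta$. Lemma~\ref{lem: step}(iii) justifies the first run. Each step makes at most two calls, so the total is $O(1/\sqrt\delta)$. Undoing the normalization gives $O(\sqrt{\Lambda/\delta})$.
\end{proof}

\subsection{A variant without centroids}
The radial component can also be removed at every iteration by bisection along a ray.

\begin{proposition}\label{prop: ray}
Let $K$ be a $\Lambda$-cap and let $\delta\in(0,\Lambda]$. A point $x\in K$ with $\gap_K(x)\leq\delta$ can be found with $O(\sqrt{\Lambda/\delta}\,\log(2\Lambda/\delta))$ calls, by solving only convex minimization problems built from $f$, $h$, $K$ and the model.
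\end{proposition}
\begin{proof}
Keep the normalization and put $b=\sqrt{a^2+1}$. Fix $y\in K$ and $d=y/\norm{y}$. For $r\in[a,b]$, let $S(r)$ minimize $f+g_{rd}+LD_h(\cdot,rd)$ over $K$. For $u\in K$, optimality and~\eqref{relative} give $F(S(r))\leq\cF(u)+LD_h(u,rd)-LD_h(u,S(r))$. We have
\[
D_h(u,rd)=D_\phi(\norm{u},r)+\phi'(r)\big(\norm{u}-\ip{d}{u}\big),
\]
and likewise $D_h(u,S(r))\geq D_\phi(\norm{u},\norm{S(r)})$. Since $\norm{u}-\ip{d}{u}\leq\norm{u-y}^2/(2a)$ and $L\phi'(r)\leq b\leq2a$,
\begin{equation}\label{ray}
F(S(r))\leq\cF(u)+\norm{u-y}^2+L\big[D_\phi(\norm{u},r)-D_\phi(\norm{u},\norm{S(r)})\big].
\end{equation}
The bracket is nonpositive whenever $r$ lies between $\norm{u}$ and $\norm{S(r)}$.

Now $\norm{S(a)}\geq a$ and $\norm{S(b)}\leq b$. So $i$ bisection steps produce $p<q$ with $\norm{S(p)}\geq p$, $\norm{S(q)}\leq q$ and $q^2-p^2=2^{-i}$. If $\norm{u}\leq p$, the bracket is nonpositive for $r=p$. If $\norm{u}\geq q$, it is nonpositive for $r=q$. Otherwise, the last term of~\eqref{ray} for $r=p$ is at most $L\phi(q)-L\phi(p)\leq2^{-i}$. After at most $i+4$ calls, the better of $S(p)$ and $S(q)$, denoted by $y^+$, thus satisfies
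\begin{equation}\label{emulation}
(\forall u\in K)\quad F(y^+)\leq\cF(u)+\norm{u-y}^2+2^{-i}.
\end{equation}

The rest is the usual accelerated scheme~\cite{AT,Tse}. Let $t_{-1}=0$, $t_k=(1+\sqrt{1+4t_{k-1}^2})/2$, $\tau_k=1/t_k$ and $x^0=z^0=c$. Compute
\[
y^k=(1-\tau_k)x^k+\tau_kz^k,\quad x^{k+1}=(y^k)^+,\quad z^{k+1}=\argmin_{z\in K}\big\{\cF(z)+\tau_k\norm{z-z^k}^2\big\}
\]
for $k<m$. Let $u^*$ minimize the final model over $K$, and let $e_k$ be $F(x^k)$ minus this minimum. Apply~\eqref{emulation} at $(1-\tau_k)x^k+\tau_kz^{k+1}$. Convexity of the model, optimality of $z^{k+1}$ and $t_k^2-t_k=t_{k-1}^2$ give
\[
t_k^2e_{k+1}\leq t_{k-1}^2e_k+\norm{u^*-z^k}^2-\norm{u^*-z^{k+1}}^2+2^{-i}t_k^2.
\]
Summing and using $t_{m-1}\geq m/2$, we get $e_m\leq4/m^2+m2^{-i}$. Take $m=\lceil\sqrt{5/\delta}\rceil$ and $i=\lceil3\log_2m\rceil$.
\end{proof}

\section{Localization strategies}\label{sec: localization}
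We now pass from caps to centered balls, and from centered balls to arbitrary Bregman balls. Both reductions use level sets of the model, as in bundle-level methods~\cite{LNN,Lan}. Each piece is solved only as accurately as is needed to discard it, which makes the costs geometrically summable.

\subsection{Level tests}\label{sec: tests}
Let $D>0$ and let $B\subseteq\dom h$ be compact and convex. Suppose that
\begin{equation}\label{B}
\inte B\cap\dom f\neq\emptyset\qquad\text{and}\qquad F\leq\cF+LD\ \text{ on }B.
\end{equation}
A \emph{test} with level $\lambda\in\R$ and tolerance $\eta\in(0,LD)$ is a procedure that ends either with a point $x\in B\cap\Omega$ such that $F(x)\leq\lambda+\eta$, or with $\min_B\cF\geq\lambda-\eta$.

\begin{lemma}\label{lem: levels}
If every test can be carried out with $C\sqrt{LD/\eta}$ calls, then $B$ has a $(15C+1,LD)$-solver.
\end{lemma}
\begin{proof}
Move a minimizer of $\cF$ over $B$ slightly towards a point of $\inte B\cap\dom f$. This gives $x\in\inte B$ with $\cF(x)\leq\min_B\cF+LD$. So we know an interval of length $\Gamma=2LD$ that contains both $\min_B\cF$ and $F(x)$. Run a test at its midpoint with $\eta=\Gamma/4$, and update $x$ if a point is returned. Either outcome gives such an interval of length $3\Gamma/4$. Repeat while $\Gamma>\delta$. The tests cost at most $2C(1-\sqrt3/2)^{-1}\sqrt{LD/\delta}$ calls, and one more call evaluates $F(x)$.
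\end{proof}

Suppose that $K\subseteq B$ has a $(C,\Lambda)$-solver. To \emph{probe} $K$, we run the solver with $\delta=\Lambda/2,\Lambda/4,\ldots$ until either its output satisfies $F(x)\leq\lambda+\eta$ (\emph{success}) or $\min_K\cF>\lambda$ (\emph{elimination}).

\begin{lemma}\label{lem: probe}
Suppose that $\Lambda>\eta$ and that $K$ contains a point where $F\leq\lambda+\Lambda$. Then there is $\Delta\in(\eta,\Lambda]$ such that the probe makes at most $5C\sqrt{\Lambda/\Delta}$ calls and $K$ contains a point where $F\leq\lambda+\Delta$.
\end{lemma}
\begin{proof}
A run that does not end the probe returns $x$ with $\lambda+\eta<F(x)\leq\lambda+\delta$. In particular $\delta>\eta$, so the probe ends. Let $\Delta$ be twice the last value of $\delta$. If $\Delta=\Lambda$, the required point exists by hypothesis. Otherwise it is the output of the previous run. The cost is a geometric sum.
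\end{proof}

Both of our tests proceed in rounds. Round $j$ starts only if $\min_B\cF<\lambda-\eta$, since otherwise the test is over. It forms the compact convex set
\[
X_j=\{u\in B:\cF(u)\leq\lambda\},
\]
selects a set $K_j\subseteq B$ with a $(C,\Lambda_j)$-solver, and probes it. Success ends the test, while elimination gives $X_{j+1}\subseteq X_j\setminus K_j$. As in the proof of Lemma~\ref{lem: levels}, the set $X_j$ meets $\inte B$.

Suppose that $J$ probes have been made. Let $\Delta_j$ and $x_j\in K_j$ be the number and the point that Lemma~\ref{lem: probe} provides in round $j$. Let $u$ minimize the model over $B$ at the start of round $J$. That model is below $\lambda-\eta$ at $u$ and is at most $\lambda+\Delta_j$ at $x_j$. By convexity,
\begin{equation}\label{mixing}
(1-s_j)u+s_jx_j\in X_J,\qquad\text{where }s_j=\frac{\eta}{2\Delta_j}\leq\frac12\qquad(1\leq j\leq J).
\end{equation}
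It will suffice to prove that
\begin{equation}\label{sum}
\sum_{j=1}^J\sqrt{s_j\Lambda_j}=O(\sqrt{LD}).
\end{equation}
Indeed, \eqref{sum} says that $\sum_j\sqrt{\Lambda_j/\Delta_j}=O(\sqrt{LD/\eta})$. Each term is at least one, so the test is finite, and by Lemma~\ref{lem: probe} it makes $O(C\sqrt{LD/\eta})$ calls.

\subsection{Centered case}
\begin{proposition}\label{prop: centered}
There is an absolute constant $C_2$ with the following property. If $R>0$, $\phi(R)\leq D$, and the interior of $B=\{u:\norm{u}\leq R\}$ meets $\dom f$, then $B$ has a $(C_2,LD)$-solver.
\end{proposition}
\begin{proof}
Make a call at $0$. By convexity, $\phi(r)\leq Dr/R$ on $[0,R]$. Hence $F(u)\leq\cF(u)+LD\norm{u}/R$ on $B$, and~\eqref{B} holds.

In round $j$ of a test, let $c_j$ be the point of least norm in $X_j$. Put $a_j=\norm{c_j}<R$ and $\Lambda_j=16LDa_j/R$. Then $F(c_j)\leq\lambda+\Lambda_j$. If $\Lambda_j\leq\eta$, we end the test by returning $c_j$. Otherwise $a_j>0$, and we probe
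\[
K_j=\{u\in X_j:\norm{u}^2\leq a_j^2+\rho_j^2\},\qquad\rho_j^2=\min\Big\{a_j^2,\frac{R^2-a_j^2}{3}\Big\}.
\]
To see that $K_j$ is a $\Lambda_j$-cap, put $b=(a_j^2+2\rho_j^2)^{1/2}$ and $b'=(a_j^2+3\rho_j^2)^{1/2}\leq\min\{2a_j,R\}$. Then $b<r_h$ and $b'-b\geq\rho_j^2/(4a_j)$. For $a_j/2\leq r\leq b$,
\[
\frac{L\phi'(r)}{r}\leq\frac{2L}{a_j}\cdot\frac{\phi(b')}{b'-b}\leq\frac{2L}{a_j}\cdot\frac{2Da_j}{R}\cdot\frac{4a_j}{\rho_j^2}=\frac{\Lambda_j}{\rho_j^2}.
\]
So Theorem~\ref{thm: cap} and Lemma~\ref{lem: probe} apply. Elimination gives $a_{j+1}^2>a_j^2+\rho_j^2$.

It remains to check~\eqref{sum}. In the rounds with $a_j<R/2$ we have $\rho_j=a_j$, so $\Lambda_j\leq8LD$ grows by a factor of at least $\sqrt2$ per round. These rounds contribute $O(\sqrt{LD})$.

If $a_j\geq R/2$, then from round $j$ on, $R^2-a_i^2$ is multiplied by at most $2/3$ in each round. On the other hand, $a_J$ is at most the norm of the point in~\eqref{mixing}. By convexity of $\norm{\cdot}^2$,
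\[
(2/3)^{J-j}(R^2-a_j^2)\geq R^2-a_J^2\geq s_j(R^2-\norm{x_j}^2)\geq\frac23s_j(R^2-a_j^2).
\]
Thus $s_j\leq(2/3)^{J-j-1}$. Since $\Lambda_j\leq16LD$, these rounds also contribute $O(\sqrt{LD})$. Lemma~\ref{lem: levels} completes the proof.
\end{proof}

\subsection{General case}
A Bregman ball of a radial kernel is a body of revolution. We bisect along its axis.

\begin{proposition}\label{prop: general}
There is an absolute constant $C_3$ such that, for all $x_0\in\Omega\cap\dom f$ and $D>0$, the set $B=\{u:D_h(u,x_0)\leq D\}$ has a $(C_3,LD)$-solver.
\end{proposition}
\begin{proof}
The lsc convex function $D_h(\cdot,x_0)$ has a unique minimizer, so $B$ is compact. Also $x_0\in\inte B$. After a call at $x_0$, condition~\eqref{B} holds.

Choose a unit vector $d$ with $x_0\in\R d$, and put $B_t=\{u\in B:\ip{d}{u}=t\}$. Suppose that $B_t$ meets $\inte B\cap\dom f$. Since $\nabla h(x_0)\in\R d$, for $\zeta\perp d$ we have
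\[
D_h(td+\zeta,x_0)=D_h(td,x_0)+\phi_t(\norm{\zeta}),\qquad\phi_t(r)=\phi\big(\sqrt{t^2+r^2}\big)-\phi(|t|).
\]
The restrictions of $f$ and $g$ to the hyperplane $td+d^\perp$ satisfy Assumption~\ref{standing} with profile $\phi_t$. In that hyperplane, $B_t$ is a centered ball whose radius $R_t>0$ satisfies $\phi_t(R_t)\leq D$. Linearizations of the restriction of $g$ are restrictions of linearizations of $g$. Hence Proposition~\ref{prop: centered} gives a $(C_2,LD)$-solver for $B_t$. (If $n=1$, then $B_t$ is a point and one call suffices.)

In round $j$ of a test, let $t_j$ be the midpoint of the interval $I_j=\{\ip{d}{v}:v\in X_j\}$, and probe $K_j=B_{t_j}$ with $\Lambda_j=LD$. The set $X_j\cap\inte B$ is convex and dense in $X_j$, so it meets $K_j$. Thus $K_j$ has a solver and contains a point where $F\leq\lambda+LD$. Elimination gives $t_j\notin I_{j+1}$.

We check~\eqref{sum}. With $u$ as in~\eqref{mixing}, put $t^*=\ip{d}{u}\in I_J$. Then $t_j\neq t^*$ for $j<J$. Let $j_1<\cdots<j_k$ be the indices $j<J$ with $t_j<t^*$. After round $j_i$, the intervals lie to the right of $t_{j_i}$ and contain $t^*$. Hence $t^*-t_{j_{i+1}}\leq(t^*-t_{j_i})/2$. By~\eqref{mixing}, $I_J$ contains $t^*-s_{j_i}(t^*-t_{j_i})$, whereas it does not contain $t_{j_k}$. Therefore
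\[
s_{j_i}(t^*-t_{j_i})<t^*-t_{j_k}\leq2^{-(k-i)}(t^*-t_{j_i}),
\]
that is, $s_{j_i}<2^{-(k-i)}$. The indices with $t_j>t^*$ are treated in the same way. So $\sum_{j\leq J}\sqrt{s_j}=O(1)$, which is~\eqref{sum}. Now apply Lemma~\ref{lem: levels}.
\end{proof}

\section{Convergence rates}\label{sec: rates}
\begin{theorem}[acceleration for every radial kernel]\label{thm: main}
There is an absolute constant $C$ such that the following holds under Assumption~\ref{standing}. Given $x_0\in\Omega\cap\dom f$, $D>0$ and $\varepsilon\in(0,LD]$, a deterministic method makes at most $C\sqrt{LD/\varepsilon}$ calls and returns $\bar x\in\Omega$ with
\begin{equation}\label{certificate}
F(\bar x)\leq\cF(u)+\varepsilon\leq F(u)+\varepsilon\qquad\text{whenever }D_h(u,x_0)\leq D.
\end{equation}
In particular, if $x^*$ solves~\eqref{problem} and $D_h(x^*,x_0)\leq D$, then $N\geq C$ calls suffice for
\[
F(\bar x)-F(x^*)\leq\frac{C^2LD}{N^2}.
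\]
Moreover, \eqref{certificate} can be reached without centroids, by solving only convex subproblems, with $O(\sqrt{LD/\varepsilon}\,\log(2LD/\varepsilon))$ calls.
\end{theorem}
\begin{proof}
The first assertion is Proposition~\ref{prop: general}, and the second follows with $\varepsilon=C^2LD/N^2$. For the last one, use Proposition~\ref{prop: ray} in place of Theorem~\ref{thm: cap}. Lemma~\ref{lem: levels} divides the tolerance by at most $4$, a probe divides it by at most $2$, and each is used at two levels. So every cap is solved with $\delta\geq\varepsilon/64$ and $\Lambda\leq16LD$. The arguments of Section~\ref{sec: localization} therefore apply with $C_1$ replaced by $O(\log(2LD/\varepsilon))$.
\end{proof}

\begin{remark}[comparison with earlier bounds]\label{rem: comparison}
(i) Let $x_0=0$ and let $R$ be the radius of $B=\{h\leq D\}$. Euclidean acceleration with the Lipschitz constant on $B$ has the guarantee $O(GLD/N^2)$, where $G=R^2\sup_{\inte B}\norm{\nabla^2h}/D$. One has $G=D+2$ for $\phi(r)=\sqrt{1+r^2}-1$, $G=p(p-1)$ for $\phi(r)=r^p/p$ with $p\geq2$, and $G\geq e^D$ for $\phi(r)=-\log(1-r^2)$. For $\phi(r)=1-\sqrt{1-r^2}$ and $D\geq1$, one has $G=\infty$. Theorem~\ref{thm: main} replaces $G$ by an absolute constant.

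(ii) For a twice continuously differentiable kernel, triangle scaling~\cite{HRX} with exponent two and a uniform gain $G'$ forces $\nabla^2h(x)\preceq G'\nabla^2h(z)$ for all $x$ and $z$. For~\eqref{WWkernel} this means $G'\geq1+\alpha/\beta$. Our bound does not depend on $\alpha/\beta$, and it remains valid for $\beta=0<\alpha$.
\end{remark}

Restarting from $\bar x$ would not directly give a linear rate, because function values control $D_h(\bar x,x^*)$ and not $D_h(x^*,\bar x)$. The model in~\eqref{certificate} supplies a suitable restart point.

\begin{corollary}[relative strong convexity]\label{cor: strong}
Suppose that the lower bound $0$ in~\eqref{relative} can be replaced by $\mu D_h(u,y)$, where $0<\mu\leq L$. Let $x^*$ solve~\eqref{problem}, and let $x_0\in\Omega\cap\dom f$ satisfy $D_h(x^*,x_0)\leq D$. Then for every integer $k\geq1$, $O(k\sqrt{L/\mu})$ calls produce points $\bar x_k$ and $x_k$ with
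\[
F(\bar x_k)-F(x^*)\leq2^{-k}\mu D,\qquad D_h(x^*,x_k)\leq2^{-k}D.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm: main} to the splitting $F=(f+\mu h)+(g-\mu h)$ with $\varepsilon=\mu D/2$. Let $\bar x_1$ be the output, and let $x_1$ minimize the final model over $\{u:D_h(u,x_0)\leq D\}$. Then $x_1\in\Omega$, since otherwise the term $\mu h$ would give the model slope $-\infty$ from $x_1$ towards $x_0$. As $\cF-\mu h$ is convex, optimality of $x_1$ and~\eqref{certificate} yield
\[
\mu D_h(x^*,x_1)\leq\cF(x^*)-\cF(x_1)\leq F(\bar x_1)-\cF(x_1)\leq\mu D/2.
\]
Restart from $x_1$ with $D/2$ in place of $D$, and repeat.
\end{proof}

For nonconvex $g$, we combine Theorem~\ref{thm: main} with an outer proximal loop, as is done in the Euclidean case in~\cite{CDHS}.

\begin{corollary}[nonconvex problems]\label{cor: nonconvex}
Suppose that Assumption~\ref{standing} holds with the lower bound $0$ in~\eqref{relative} relaxed to $-\mu D_h(u,y)$, where $0<\mu\leq L$. Let $\inf F>-\infty$, $x_0\in\Omega\cap\dom f$ and $\varepsilon>0$. Then
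\[
O\bigg(\sqrt{\frac L\mu}\Big(1+\frac{F(x_0)-\inf F}{\varepsilon}\Big)\bigg)
\]
calls produce $x\in\Omega$ such that $F(u)+2\mu D_h(u,x)\geq F(x)-\varepsilon$ for all $u\in\dom h$.
\end{corollary}
\begin{proof}
Given $x_k$, put $G=f+(g+\mu D_h(\cdot,x_k))$. Apply Theorem~\ref{thm: main} to $G$ from $x_k$, with constant $2L$, radius $D=\varepsilon/\mu$ and accuracy $\varepsilon/2$. This takes $O(\sqrt{L/\mu})$ calls and returns a point $x_{k+1}$. We continue as long as $F(x_{k+1})\leq F(x_k)-\varepsilon/2$, which happens at most $2(F(x_0)-\inf F)/\varepsilon$ times.

At the first failure, the model satisfies $\check G(u)\geq F(x_k)-\varepsilon$ whenever $D_h(u,x_k)\leq D$. This proves the claim for $x=x_k$ and such $u$. If $D_h(u,x_k)=D/s$ with $s\in(0,1)$, then $(1-s)x_k+su$ lies in the same Bregman ball. Convexity of $\check G$ gives $F(x_k)-\varepsilon\leq(1-s)F(x_k)+sG(u)$. Hence $G(u)\geq F(x_k)-\mu D_h(u,x_k)$, as required.
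\end{proof}

With $\varepsilon=0$, the conclusion would say that $x$ is stationary. For $h=\norm{\cdot}^2/2$, it bounds the gradient at $x$ of the Moreau envelope with parameter $1/(2\mu)$ by $\sqrt{8\mu\varepsilon}$. So the Euclidean complexity of order $\sqrt{L\mu}\,(F(x_0)-\inf F)/\delta^2$ for $\delta$-stationarity has a counterpart for every radial kernel.

\section{Lower bound for kernels without symmetry}\label{sec: lower}
We now drop Assumption~\ref{standing}(i) and consider the kernels of~\cite{WW}, which are strongly convex with Lipschitz gradient. Let $\kappa$ be the ratio of the Lipschitz constant to the strong convexity modulus. FISTA~\cite{BT} guarantees accuracy $4\kappa LD/(N+1)^2$ for such kernels. We show that no method does better by more than a constant factor, even if it knows the kernel completely.

The construction adapts the idea of Aguirre and Ostrovskii~\cite{AO} of smoothing small coordinates less than large ones. Here the smoothing is truncated so as to track $\kappa$, and calls are allowed anywhere in $\Rn$.

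\begin{theorem}\label{thm: lower}
Let $N\geq1$ and $\kappa\geq1$ satisfy $\kappa\log\kappa\leq N+1$, and let $n=576(N+1)^2$. There are $L,D>0$ and a separable kernel $h$ on $\Rn$ with condition number $\kappa$ such that the following holds. For every deterministic method making $N$ calls, there is a function $g$ satisfying~\eqref{relative}, with a minimizer $x^*$ such that $D_h(x^*,0)\leq D$, on which the output $\bar x$ satisfies
\[
g(\bar x)-g(x^*)\geq\frac{\kappa LD}{48(N+1)^2}.
\]
For $\kappa=1$ the kernel is a multiple of $\norm{\cdot}^2$, so the bound in Theorem~\ref{thm: main} has optimal order.
\end{theorem}
\begin{proof}
Put $m=N+1$ and $\eta=1/(8m)$. The hypothesis implies $\kappa\leq4m$, that is, $\kappa\eta\leq1/2$. For $s\geq0$ and $\xi\in\R$, define
\[
W(s)=\min\{\eta+s/2,\kappa\eta\},\qquad\psi(s,\xi)=\max_{0\leq w\leq1}\Big\{(s-\xi)w-\frac12W(s)w^2\Big\}.
\]
Let $h(x)=\sum_i\varphi(x_i)$, where $\varphi(0)=\varphi'(0)=0$, $\varphi''(\xi)=1/W(\xi_+)$ and $\xi_+=\max\{\xi,0\}$. Then $h$ has condition number $\kappa$, and
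\begin{equation}\label{phi1}
\varphi(1)=\int_0^1\frac{1-\xi}{W(\xi)}\,d\xi\leq2\log\kappa+\frac{1}{2\kappa\eta}\leq\frac{6m}{\kappa}.
\end{equation}
We take $L=2$ and $D=6m^2/\kappa$, so the claimed lower bound equals $1/4$.

The function $W$ is concave with slopes in $[0,1/2]$. This gives the following properties.
\begin{itemize}
\item[(a)] $\psi$ is nonnegative, jointly convex and nondecreasing in $s$. It vanishes when $\xi\geq s$.
\item[(b)] $\psi(s,\cdot)$ has a $1/W(s)$-Lipschitz derivative that vanishes on $[s,\infty)$. Since $W(\xi_+)\leq W(s)$ for $\xi\leq s$, the function $\varphi-\psi(s,\cdot)$ is convex.
\item[(c)] If $\xi<\eta$ and $s\geq4\eta$, then $s-\xi\geq W(s)$. So $\psi(s,\xi)=s-\xi-W(s)/2$, which has slope at least $3/4$ in $s$.
\end{itemize}
For $\beta\in[0,1]^n$, define $g^\beta(x)=\min_{0\leq t\leq1}\Phi^\beta(x,t)$, where
\[
\Phi^\beta(x,t)=-\frac t2+\psi\Big(t+1,\,3-\frac{1}{\sqrt n}\sum_{i=1}^nx_i\Big)+\sum_{i=1}^n\psi\big((t-\beta_i)_+,x_i\big).
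\]
By (a), $g^\beta$ is convex. Since $W(t+1)=\kappa\eta$, the second term has a $1/(\kappa\eta)$-Lipschitz gradient in $x$, and $h$ is $1/(\kappa\eta)$-strongly convex. Together with (b), this shows that $2h-\Phi^\beta(\cdot,t)$ is convex for each $t$. Taking the supremum over $t$, we see that $2h-g^\beta$ is convex. Two finite convex functions with a differentiable sum are differentiable, so $g^\beta$ satisfies~\eqref{relative} with $L=2$.

We now choose $\beta$ in response to the method, treating its output as call number $m$. Start with $\beta=(1,\ldots,1)$. Suppose that the $k$th call is at $y$. If some coordinate satisfies $y_i<\eta$, pick one and replace $\beta_i$ by $\min\{\beta_i,4\eta(k-1)\}$. Then answer according to the current $g^\beta$.

For $x$ near $y$, and for the current and every later $\beta$, the function $\Phi^\beta(x,\cdot)$ is increasing on $[4\eta k,1]$. Indeed, if a coordinate $i$ was picked, then (c) applies to its term. Otherwise $3-\sum_iy_i/\sqrt n\leq3-\eta\sqrt n=0$, and (c) applies to the second term. So near $y$, the minimum over $t$ is attained in $[0,4\eta k]$. Later updates only lower entries of $\beta$ from $1$ to values at least $4\eta k$, which does not change $\Phi^\beta$ for these $t$. All answers therefore agree with the final function $g=g^\beta$.

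Taking $k=m$ gives $g(\bar x)\geq-2\eta m=-1/4$. Let $x^*$ be the indicator vector of $\{i:\beta_i<1\}$, which has at most $m$ nonzero entries. By (a), $\Phi^\beta(x^*,1)=-1/2\leq\inf g$. Thus $x^*$ is a minimizer with value $-1/2$, and $D_h(x^*,0)\leq m\varphi(1)\leq D$ by~\eqref{phi1}.
\end{proof}

\section{Conclusions}\label{sec: conclusions}
In terms of oracle calls, convex minimization relative to a radial kernel is no harder than in the Euclidean case, up to an absolute constant. For general strongly convex kernels with Lipschitz gradient, the condition number enters the optimal rate linearly. The family~\eqref{WWkernel} of Wang and Wang belongs to both classes, and it enjoys the better rate however badly it is conditioned. Several questions remain open.
\begin{itemize}
\item[-] Can the rate of Theorem~\ref{thm: main} be attained by a single-loop method of BiFRB type that uses only the subproblem formulae of~\cite[Section 6]{WW}?
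\item[-] Can the method adapt to unknown $L$ and $D$ without losing uniformity in the kernel?
\item[-] For a sum of radial kernels on several blocks, how does the complexity depend on the number of blocks? Theorem~\ref{thm: main} treats one block, while one-dimensional blocks lead to separable kernels.
\end{itemize}

\end{document}
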